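# A Short Proof of the Redundancy Bound for Compression Via Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieffer, Flajolet and Yang compress a binary string whose length $n$ is a power of two, and whose two halves differ, by encoding its reduced ordered binary decision diagram (ROBDD). They bound the maximal pointwise redundancy per sample, relative to any binary $s$-state source, by $(16+4\log_2 s+o(1))/\log_2 n$. We give a short, self-contained proof of their theorem, which also lowers the constant to $14+2\log_2 s$. A telescoping sum compares the codeword length with the cost of coding the string in pieces of one fixed length. The source enters only at the last step, and no theorem on the size of decision diagrams is invoked.

**Index Terms:** lossless source coding, universal codes, pointwise redundancy, finite-state sources, ROBDD representations

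## I Introduction

Write $S(\mathrm{dyadic})$ for the set of binary strings that have length $n=2^k$ for some $k\ge1$ and whose two halves differ. Such a string $x$ is the truth table of a Boolean function of $k$ variables, and so is determined by the ROBDD of that function [1]. Kieffer, Flajolet and Yang [2] encode this diagram as a binary word $\sigma(x)$. Their main theorem says that, for every binary $s$-state source $\mu$,

$$\max_{x\in\{0,1\}^n\cap S(\mathrm{dyadic})}\bigl(|\sigma(x)|+\log\mu(x)\bigr)\le \frac{n}{\log n}\,\bigl(16+4\log s+o(1)\bigr).\tag{1.1}$$

(Logarithms are to base two.) This note gives a simpler proof of (1.1), with the constant $14+2\log s$.

The proof in [2] has four ingredients:

- a partition of $x$ into phrases of different lengths, for which it refers to the analysis of multilevel pattern matching [3];
- a submultiplicative majorant of $\mu$, which is renormalized at every level of the diagram;
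- the theorem of Liaw and Lin [4] on the size of a second, quasi-reduced diagram;
- an inequality, stated without proof, between the lengths of the encoded sequences and the sizes of the two diagrams.

We instead fix one length $m$ and compare the code with a model that draws $m$-bit pieces independently. Self-information under this model is additive and needs no renormalization. The entropy-coded part of each level is then paid for by the self-information lost in passing from the previous level, and these losses telescope. Replacing the model by an $s$-state source costs at most $\log s$ bits per piece. Taking $m$ of order $\log n$ finishes the proof.

Several of the ideas have earlier sources. The code, the use of Gibbs' inequality, and the accounting for exponents in Lemma 2 come from [2]. Our telescoping sum takes over the role of the partition in [2], [3]. Lemma 1 is the known description of ROBDD vertices as non-square subtables, which Knuth calls beads [5]. Counting long and short subtables separately is the classical device behind size bounds such as [4]; the count we need takes two sentences and is included. Comparison with a block code is a known route to universality, used for other codes by Neuhoff and Shields [6] and Dębowski [7]. Our contribution is to make that comparison for the ROBDD code (Lemma 3), with an overhead small enough to give (1.1).

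Sections II and III recall the code and restate it in terms of substrings of $x$. Section IV proves the bound.

## II The ROBDD and the Blocks of a Data String

Fix $x\in S(\mathrm{dyadic})$ of length $n=2^k$. The *blocks* of $x$ are $x$ itself, its two halves, their halves, and so on down to single bits. Equal strings count as the same block. For $1\le i\le k+1$, let $D_i$ be the set of blocks of length $2^{k+1-i}$, and let $N=\sum_i|D_i|$. A *square* is a string of the form $uu$.

The ROBDD of $x$ is a finite directed acyclic graph with a root $R$, from which all vertices can be reached, and two terminal vertices $T_0,T_1$. Each vertex $V$ carries an integer level $L(V)$ and a binary string $\phi(V)$. For $q\ge1$, write $V^q$ for the concatenation of $2^{q-1}$ copies of $\phi(V)$. The defining properties are the following.

**(a)** $L(R)=1$ and $\phi(R)=x$. For $b=0,1$, we have $L(T_b)=k+1$ and $\phi(T_b)=b$.

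**(b)** Each nonterminal vertex $V$ has two different successors $V_0,V_1$. The numbers $q_b=L(V_b)-L(V)$ are positive, and
$$\phi(V)=V_0^{q_0}\,V_1^{q_1}.\tag{2.1}$$

**(c)** The mapping $\phi$ is one-to-one.

There is exactly one such graph up to isomorphism [1], a fact needed only to define the code. By induction from the terminals, $V^q$ has length $2^{k+q-L(V)}$. In particular, the two factors in (2.1) are the halves of $\phi(V)$.

**Lemma 1.** *The string $V^q$ determines $V$ and $q$. It is a square if and only if $q>1$.*

*Proof.* Define the *core* of a string by replacing a square with its half for as long as possible. If $\phi(V)$ is not a square, it is the core of every $V^q$.

We show by induction from the terminals that no $\phi(V)$ is a square. This is clear for a terminal. Otherwise the halves of $\phi(V)$ have cores $\phi(V_0)\ne\phi(V_1)$, so they differ.

Thus the core of $V^q$ determines $V$, by (c), and the length then determines $q$. For $q>1$, the string $V^q$ is the square of $V^{q-1}$. ∎

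## III Encoding Method

The code of [2] transmits sequences $S_1,\dots,S_{k+1}$ of symbols $V^q$, beginning with $S_1=(R^1)$. To form $S_i$, take the distinct entries of $S_{i-1}$ in order of first appearance and make the substitutions

$$V^q\to V^{q-1}\quad(q>1),\qquad\qquad V^1\to V_0^{q_0},\,V_1^{q_1}.$$

By Lemma 1, we may identify each symbol with the string it denotes. The construction then reads as follows.

> Start with $S_1=(x)$. To obtain $S_i$ from $S_{i-1}$, discard repeated entries and cut each remaining entry in half. If the two halves are equal, keep only one.

Consequently the set of entries of $S_i$ is $D_i$, and the number of entries satisfies

$$|S_i|\le2|D_{i-1}|\qquad(2\le i\le k+1).\tag{3.1}$$

*Definition 1.* For $i\geq 2$, call an entry of $S_i$ *inherited* if it was kept as the half of a square. The other entries form the subsequence $\hat S_i$. An entry of $\hat S_i$ has *Type I* if it equals an inherited entry, and *Type II* otherwise. The entries of these two types form subsequences $\pi_i^1$ and $\pi_i^2$. Deleting the first appearance of each distinct entry of $\pi_i^2$ leaves $\tilde\pi_i^2$. Finally, $Q_i$ is the sum of the exponents $q$ over the distinct entries $V^q$ of $\pi_i^2$.

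A vertex that first appears as $V^q$ is inherited by the next $q-1$ sequences as $V^{q-1},\dots,V^1$. After that, the entries are too short for it to appear again. Hence an entry of $S_i$ has Type II exactly when its vertex occurs in no earlier sequence.

*Example 1.* Let $x=0101\,0111\,0111\,0000$. With inherited entries underlined,

$$\begin{aligned}
S_2&=(01010111,\ 01110000), & S_3&=(0101,\ 0111,\ 0111,\ 0000),\\
S_4&=(\underline{01},\ 01,\ 11,\ \underline{00}), & S_5&=(0,\ 1,\ \underline1,\ \underline0).
\end{aligned}$$

Here $\pi_3^2=S_3$, $\tilde\pi_3^2=(0111)$ and $Q_3=2+1+3$. At the next level, $\pi_4^1=(01)$, $\pi_4^2=(11)$ and $Q_4=2$.

*Definition 2.* For a sequence $U$ in which each distinct entry $a$ occurs $c_a$ times, put
$$H(U)=\sum_a c_a\log\frac{|U|}{c_a},$$
with $H(U)=0$ if $U$ is empty.

Each rearrangement of $U$ has probability $2^{-H(U)}$ under independent sampling from the distribution $c_a/|U|$. So once the multiplicities are known, $U$ can be specified by an index of $\lceil H(U)\rceil$ bits.

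For each $i=2,\dots,k+1$, the codeword $\sigma(x)$ contains five fields:

1. the multiplicities of the distinct entries of $S_i$ in unary, first for the inherited entries and then for the others in order of first appearance ($|S_i|$ bits);
2. the type of each entry of $\hat S_i$ ($|\hat S_i|$ bits);
3. the exponents of the distinct Type II entries in unary ($Q_i$ bits);
4. the index of $\pi_i^1$ ($\lceil H(\pi_i^1)\rceil$ bits);
5. flags marking the first appearances in $\pi_i^2$, followed by the index of $\tilde\pi_i^2$ ($|\pi_i^2|+\lceil H(\tilde\pi_i^2)\rceil$ bits).

One last bit tells which terminal is $T_0$.

The decoder knows $n$ and names the vertices in order of first appearance. From $S_{i-1}$ it knows $|S_i|$ and the inherited entries with their positions, and the five fields supply the other entries. The sequences and the last bit determine the diagram, and hence $x$. The length of the codeword is

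$$|\sigma(x)|=1+\sum_{i=2}^{k+1}\Bigl(|S_i|+|\hat S_i|+|\pi_i^2|+Q_i+\lceil H(\pi_i^1)\rceil+\lceil H(\tilde\pi_i^2)\rceil\Bigr).\tag{3.2}$$

*Remark.* Formula (3.4) of [2] leaves out the $|\pi_i^2|$ flags, while step (a.5) there sends them whenever $H(\tilde\pi_i^2)>0$. We always count them, so our upper bounds hold under either reading.

*Notation.* Put $E_i=H(\pi_i^1)+H(\tilde\pi_i^2)$.

**Lemma 2.** *Let $x\in S(\mathrm{dyadic})$ have length $2^k$.*

**(a)** *For $2\le i\le k+1$, removing the subsequences $\pi_i^1$ and $\tilde\pi_i^2$ from $S_i$ leaves exactly one copy of each member of $D_i$.*

**(b)** $\displaystyle|\sigma(x)|\le\sum_{i=2}^{k+1}E_i+7N+2k+1.$

*Proof.* (a) What remains consists of the inherited entries and the first appearances in $\pi_i^2$. These are all distinct, and every removed entry equals one of them.

(b) By (3.1), the first three terms of the sum in (3.2) contribute at most $6N$ in all. A vertex contributes to $\sum_iQ_i$ only in the sequence where it first appears, say as $V^q$. Charge this contribution to the $q$ blocks $V^q,\dots,V^1$. By Lemma 1 no block is charged twice, so $\sum_iQ_i\le N$. Rounding adds at most $2k$. ∎

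## IV Performance Bound

We shall use Gibbs' inequality: if a probability distribution $P$ is positive on the entries of $U=(u_1,\dots,u_r)$, then

$$H(U)\le-\sum_{t=1}^r\log P(u_t).\tag{4.1}$$

Indeed, $\sum_ac_a\ln\bigl(rP(a)/c_a\bigr)\le\sum_a\bigl(rP(a)-c_a\bigr)\le0$.

The following lemma compares the ROBDD code with an arbitrary model for pieces of length $m$.

**Lemma 3.** *Let $x\in S(\mathrm{dyadic})$ have length $n=2^k$, and let $m\in\{1,2,4,\dots,n\}$. Write $x=x_1x_2\cdots x_{n/m}$ with each $x_t$ of length $m$. If $p$ is a probability distribution on $\{0,1\}^m$ that is positive on every $x_t$, then*

$$|\sigma(x)|\le-\sum_{t=1}^{n/m}\log p(x_t)+\frac{7n}{m}+(m+7)2^{m+1}+2k+1.\tag{4.2}$$

*Proof.* There are at most $1+2+\dots+n/(2m)<n/m$ blocks longer than $m$. There are fewer than $2^{m+1}$ binary strings of length at most $m$. Thus

$$N\le n/m+2^{m+1}.\tag{4.3}$$

It remains to bound $\sum_iE_i$. Let $j$ be the index for which the blocks in $D_j$ have length $m$.

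Give a string $u=u_1\cdots u_r$, made of $m$-bit pieces $u_t$, the weight
$$w(u)=-\sum_{t=1}^r\log p(u_t)\ge0.$$
This weight is additive under concatenation and is finite on the blocks of length at least $m$. For each $r$, the function $2^{-w}$ is a probability distribution on $\{0,1\}^{rm}$. The weight of a set or sequence of strings is the sum of the weights of its entries.

Let $2\le i\le j$. Cutting the members of $D_{i-1}$ in half preserves their total weight, and dropping some of the halves cannot increase it. Hence $w(S_i)\le w(D_{i-1})$. By (4.1) and Lemma 2(a),

$$E_i\le w(\pi_i^1)+w(\tilde\pi_i^2)=w(S_i)-w(D_i)\le w(D_{i-1})-w(D_i).$$

Since $D_1=\{x\}$, summing gives

$$\sum_{i=2}^jE_i\le w(x).\tag{4.4}$$

For $i>j$, the entries of $S_i$ have a common length at most $m/2$. Applying (4.1) with the uniform distribution, and then (3.1), we get $E_i\le(m/2)|S_i|\le m|D_{i-1}|$. These sets $D_{i-1}$ are disjoint and consist of strings of length at most $m$. Therefore

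$$\sum_{i=j+1}^{k+1}E_i\le m2^{m+1}.\tag{4.5}$$

Substituting (4.3)–(4.5) into Lemma 2(b) proves (4.2). ∎

*Definition 3.* A *binary $s$-state source* has $s$ states and an arbitrary initial distribution on them. At each step it emits a bit and moves to a next state, according to a joint distribution that depends only on the current state. We write $\mu(u)$ for the probability that its output begins with $u$, and $\mu_z(u)$ for the same probability when it starts in state $z$. We take $\log0=-\infty$.

We can now prove the redundancy bound.

**Theorem 1.** *Let $\mu$ be a binary $s$-state source. For every $x\in S(\mathrm{dyadic})$ of length $n=2^k$ with $k\ge12$,*

$$|\sigma(x)|+\log\mu(x)\le\frac{(14+2\log s)\,n}{k-3\log k}+\frac{4n}{k^2}+2k+1.\tag{4.6}$$

*Consequently, as $n\to\infty$ through the powers of two,*

$$\max_{x\in\{0,1\}^n\cap S(\mathrm{dyadic})}\bigl(|\sigma(x)|+\log\mu(x)\bigr)\le\frac{n}{\log n}\,\bigl(14+2\log s+o(1)\bigr),$$

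*where the $o(1)$ term depends only on $n$ and $s$. In particular, (1.1) holds.*

*Proof.* We may assume $\mu(x)>0$. For $k\ge12$ we have $k-3\log k\ge1$. Let $m$ be the largest power of two not exceeding $k-3\log k$, and define a probability distribution on $\{0,1\}^m$ by

$$p(u)=\frac1s\sum_z\mu_z(u).$$

Write $x=x_1\cdots x_{n/m}$ as in Lemma 3. Given that the source has emitted $x_1\cdots x_{t-1}$, the probability that it next emits $x_t$ is a weighted average of the numbers $\mu_z(x_t)$, and so is at most $s\,p(x_t)$. Multiplying over $t$ gives

$$\mu(x)\le s^{n/m}\prod_{t=1}^{n/m}p(x_t).$$

In particular, every $p(x_t)$ is positive, and Lemma 3 yields

$$|\sigma(x)|+\log\mu(x)\le(7+\log s)\frac nm+(m+7)2^{m+1}+2k+1.$$

Our choice of $m$ ensures that $m>(k-3\log k)/2$, that $2^m\le n/k^3$, and that $m+7\le2k$. This proves (4.6). The asymptotic bound follows on dividing by $n/k$. ∎

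## References

[1] R. Bryant, "Graph-Based Algorithms for Boolean Function Manipulation," *IEEE Transactions on Computers*, Vol. C-35, pp. 677–691, 1986.

[2] J. Kieffer, P. Flajolet, and E.-h. Yang, "Universal Lossless Data Compression Via Binary Decision Diagrams," arXiv:1111.1432, 2011.

[3] J. Kieffer, E.-h. Yang, G. Nelson, and P. Cosman, "Universal Lossless Compression Via Multilevel Pattern Matching," *IEEE Trans. Inform. Theory*, Vol. 46, pp. 1227–1245, 2000.

[4] H.-T. Liaw and C.-S. Lin, "On the OBDD-Representation of General Boolean Functions," *IEEE Transactions on Computers*, Vol. 41, pp. 661–664, 1992.

[5] D. Knuth, *The Art of Computer Programming*, Vol. 4A, Section 7.1.4, Addison-Wesley, 2011.

[6] D. Neuhoff and P. Shields, "Simplistic Universal Coding," *IEEE Trans. Inform. Theory*, Vol. 44, pp. 778–781, 1998.

[7] Ł. Dębowski, "Local Grammar-Based Coding Revisited," arXiv:2209.13636, 2022.
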